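# THE VALUE OF INFORMATION AND THE NUMBER OF DECISIONS

Claude

*Autonomous unpublished manuscript*

For a profit that is jointly concave in the decision and the random vector, Avriel and Williams bounded the expected value of perfect information by the gain from replacing the random vector with its mean. That bound charges for all $m$ random variables. For every distribution with finite variances, we refine it to a bound governed by the number $d$ of decisions made in advance. When the random vector is normal and the profit has bounded curvature in it, the sum of $m$ eigenvalues in their quadratic bound becomes the sum of the $d$ largest, and this is the exact worst case. When the profit is Lipschitz in the random vector, we determine the worst case to within absolute constants, for every distribution with independent integrable components and for every log-concave distribution. The improvement is substantial when $d$ is small compared with $m$.

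A PLANNER chooses $x$ from a closed convex set $X\subset R^d$, then learns a random vector $z\in R^m$, and collects the profit $\varphi(x,z)$. Decisions that can wait for $z$ are absorbed into $\varphi$. Thus $x$ might consist of a few plant capacities, and $z$ of thousands of demands. The recourse, wait-and-see, and expected-value problems have the values

$$RP=\max_x E\varphi(x,z),\qquad WS=E\max_x\varphi(x,z),\qquad EV=\max_x\varphi(x,Ez),\tag{1}$$

and the expected value of perfect information is $EVPI=WS-RP$.

Following MADANSKY,[17] AVRIEL AND WILLIAMS[4] obtained

$$0\le EVPI\le EV-RP,\tag{2}$$

and proved that no tangent plane to $\max_x\varphi(x,z)$ yields a better bound. Their argument needs this maximum to be concave in $z$. Joint concavity of $\varphi$ ensures this and holds in all their applications; below, *concave* means jointly concave. For quadratic recourse with matrix $Q$, their bound becomes

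$$EVPI\le\lambda_1+\cdots+\lambda_m,\tag{3}$$

where $\lambda_1\ge\cdots\ge\lambda_m$ are the eigenvalues of $Q\Sigma$, and $\Sigma$ is the covariance matrix of $z$.

The right side of (2) is the value of abolishing the uncertainty. Information only lets the planner respond to it, and he has just $d$ variables with which to respond. Our purpose is to put this fact into the bound.

The standard refinement of (2), due to HUANG, VERTINSKY, AND ZIEMBA,[13] applies Jensen's inequality on each cell of a partition (*see also* reference 7). It can require a number of cells exponential in $m$, as we show later. ALDRIDGE[2] gives exact formulas when the cost vector is random. Bounds involving $d$ come from other subjects. The covering arguments used for sample-average approximation[19] give the order $\sqrt d$, up to constants and logarithms, when the profit has sub-Gaussian tails. Work on bandit optimization relates the gap to the variance of the profit, with a higher power of $d$ (*see* LATTIMORE,[16] and reference 5 for the current bandit rates).

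Theorem 2 gives a family of bounds for concave profits in which (2) is the weakest member. Theorem 3 removes concavity in $z$ for Lipschitz profits. Theorem 4 and its corollary find the order of the worst case for concave Lipschitz profits with independent or log-concave demands. For concave profits of bounded curvature, Theorem 5 treats several stages, and Theorem 6 gives the sharp form of (3) for normal demands. We have not found these results in the literature. Borrowed techniques are credited where they are used.

## BOUNDS IN TERMS OF THE NUMBER OF DECISIONS

WE ASSUME that $\varphi$ is continuous on $X\times R^m$, that $z$ and each $\varphi(x,z)$ have finite means, and that the quantities in (1) exist and are finite. In this section $z$ also has finite variances.

A *rule* is a bounded Borel function $x(z)$ with values in $X$. If $x_1,x_2,\ldots$ is dense in $X$, then $E\max_{j\le n}\varphi(x_j,z)$ increases to $WS$. Hence $WS$ is the supremum of $E\varphi(x(z),z)$ over rules, even over rules with finitely many values.

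Fix a positive definite matrix $Q$ and write $|v|^2=v'Qv$. We call $\varphi$ *$L$-Lipschitz* if $|\varphi(x,u)-\varphi(x,v)|\le L|u-v|$ for all $x,u,v$. We say it has *curvature at most $Q$* if $\varphi(x,z)+|z|^2$ is convex in $z$ for each $x$.

The variability of $z$ will be measured by the *spread constant* of ALON, BOPPANA, AND SPENCER,[3]

$$s^2(z)=\sup\{\operatorname{var}u(z):\ u\text{ is real-valued and 1-Lipschitz}\}.$$

It is at most $E|z-Ez|^2=\operatorname{tr}Q\Sigma$, and is often far smaller. For $Q=I$ it is at most the *Poincaré constant*, the least $C$ such that $\operatorname{var}u(z)\le CE|\nabla u(z)|^2$ for all smooth $u$.

We use the following standard facts.[6] The Poincaré constant is $\sigma^2$ for a normal variable of variance $\sigma^2$, $\ell^2/\pi^2$ for a uniform variable on an interval of length $\ell$, and $4/a^2$ for a density proportional to $e^{-a|u|}$. For independent components it is the largest of the individual constants. Multiplying a density by a function between $1/2$ and $2$ multiplies the constant by at most 4.

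We begin with a single decision variable. The lemma is a two-point form of KLARTAG's decomposition of a measure along transport rays.[14]

LEMMA 1. *For each bounded real function $y=y(z)$ there is a random element $S$, jointly distributed with $z$, such that*

$$E[y\mid S]=Ey,\qquad E|z-E[z\mid S]|^2\le s^2(z).$$

*Proof.* We may suppose that $Ey=0$, and that $y$ is not almost surely zero (otherwise take $S=z$). Let $\mu$ be the law of $z$. The measures $y^+\mu$ and $y^-\mu$ have equal masses and finite first moments. By Kantorovich–Rubinstein duality,[20] there are a measure $\gamma$ on pairs $(a,b)$ having these marginals, and a 1-Lipschitz function $u$, such that $u(a)-u(b)=|a-b|$ for $\gamma$-almost every pair.

Define the law of $(z,S)$ as follows. Give mass $\gamma(da,db)/y(a)$ to the outcome $z=a$, $S=(a,b)$, and mass $\gamma(da,db)/|y(b)|$ to the outcome $z=b$, $S=(a,b)$. On $\{y=0\}$, keep the mass of $\mu$ and put $S=(z,z)$. The marginal law of $z$ is then $\mu$.

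Given $S=(a,b)$ with $a\ne b$, the probabilities of $a$ and $b$ are proportional to $1/y(a)$ and $1/|y(b)|$. Thus $E[y\mid S]=0$. Since $u$ preserves the distance between the two points,

$$E|z-E[z\mid S]|^2=E\operatorname{var}[u(z)\mid S]\le\operatorname{var}u(z)\le s^2(z).\qquad\blacksquare$$

Jensen's inequality averages both arguments of $\varphi$. The next result averages the decision completely while moving the random vector only a controlled distance.

THEOREM 1. *Let $\varphi$ be concave, let $x=x(z)$ be a rule, and put $\bar x=Ex$.*

(a) *There is a function $w=w(z)$ with $Ew=Ez$ and $E|w-z|^2\le d\,s^2(z)$ such that*

$$E\varphi(x,z)\le E\varphi(\bar x,w)\le\varphi(\bar x,Ez).$$

(b) *If $\varphi$ has curvature at most $Q$, then $E\varphi(x,z)\le E\varphi(\bar x,z)+d\,s^2(z)$.*

*Here $\varphi$ need only be finite and Borel measurable, and the maxima in* (1) *need not exist.*

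*Proof.* A concave function has an affine majorant, so all the expectations exist in $[-\infty,\infty)$.

Start with $x^0=x$ and $w^0=z$. At step $k=1,\ldots,d$, apply Lemma 1 to the $k$th component of $x^{k-1}$. With the resulting $S$, define

$$Th=E\big[E[h\mid S]\mid z\big],\qquad x^k=Tx^{k-1},\qquad w^k=Tw^{k-1}.$$

The operator $T$ preserves means and constants, and takes rules to rules. It makes the $k$th component constant. Therefore $x^d=\bar x$ and $Ew^d=Ez$.

Two applications of the conditional Jensen inequality give $E\varphi(x^{k-1},w^{k-1})\le E\varphi(x^k,w^k)$. Also, $z-E[z\mid S]$ is orthogonal to every square-integrable function of $S$, so

$$\begin{aligned}E|z-w^k|^2&\le E|z-E[w^{k-1}\mid S]|^2\\&=E|z-E[z\mid S]|^2+E|E[z-w^{k-1}\mid S]|^2\\&\le s^2(z)+E|z-w^{k-1}|^2.\end{aligned}$$

Taking $w=w^d$ proves (a), whose last inequality is Jensen's.

For (b), put $a=E[x^{k-1}\mid S]$. Then

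$$\begin{aligned}E\varphi(x^{k-1},z)&\le E\varphi(a,E[z\mid S])\\&\le E\varphi(a,z)+E|z-E[z\mid S]|^2\\&\le E\varphi(x^k,z)+s^2(z).\end{aligned}$$

The first line uses joint concavity given $S$. The second uses convexity of $\varphi(a,\cdot)+|\cdot|^2$ given $S$. The third uses concavity in the decision given $z$. Chaining the $d$ inequalities proves (b). $\blacksquare$

Call a square-integrable random vector $\eta$ a *forecast* if it is jointly distributed with $z$ and $E[z\mid\eta]=\eta$. The extreme cases are $\eta=Ez$ and $\eta=z$. Define

$$B(\eta)=\sup\{E\varphi(x,w):\ x\in X,\ w=w(\eta),\ Ew=Ez,\ E|w-\eta|^2\le d\,s^2(\eta)\}.$$

In this problem the planner commits himself to one decision, but may adjust the forecast demand within a fixed budget. Define also

$$R_d=\inf_\eta\{E|z-\eta|^2+d\,s^2(\eta)\}\le\min\{\operatorname{tr}Q\Sigma,\ d\,s^2(z)\}.\tag{4}$$

THEOREM 2. *Let $\varphi$ be concave. For every positive definite $Q$ and every forecast $\eta$,*

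$$0\le EVPI\le B(\eta)-RP\le EV-RP,\tag{5}$$

*and $B(Ez)=EV$. Moreover,*

$$EVPI\le L\sqrt{R_d}\quad\text{if }\varphi\text{ is }L\text{-Lipschitz},\tag{6}$$

$$EVPI\le R_d\quad\text{if }\varphi\text{ has curvature at most }Q.\tag{7}$$

*Proof.* For any rule $x$, concavity gives

$$E\varphi(x,z)\le E\varphi(E[x\mid\eta],\eta).\tag{8}$$

By Theorem 1(a), applied to $\eta$, the right side is at most $B(\eta)$. Hence $WS\le B(\eta)$. Jensen's inequality gives $B(\eta)\le EV$. When $\eta=Ez$, the only admissible $w$ is $Ez$, so equality holds.

For admissible $w$, orthogonality gives

$$E|w-z|^2=E|z-\eta|^2+E|w-\eta|^2\le E|z-\eta|^2+d\,s^2(\eta).$$

In the Lipschitz case $E\varphi(x,w)\le RP+L(E|w-z|^2)^{1/2}$ for each $x\in X$, and (6) follows.

Under the curvature condition, Theorem 1(b) bounds the right side of (8) by $E\varphi(\bar x,\eta)+d\,s^2(\eta)$. The same condition gives $E\varphi(\bar x,\eta)\le E\varphi(\bar x,z)+E|z-\eta|^2$. This proves (7). $\blacksquare$

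The chain (5) remains valid if $s^2(\eta)$ is replaced by any upper estimate.

We can dispense with concavity in $z$ by means of the double envelope of LASRY AND LIONS.[15]

LEMMA 2. *Let $f(x,z)$ be continuous, and convex in $x$. For $\kappa>0$ put*

$$F(x,w)=\sup_v\{f(x,v)-\kappa|v-w|^2\},\qquad G(x,z)=\inf_w\{F(x,w)+2\kappa|w-z|^2\}.$$

*If $F$ is finite, then $f\le G\le F$, and $\tilde\varphi=-(G+2\kappa|z|^2)/(4\kappa)$ is Borel measurable, concave, and of curvature at most $Q$.*

*Proof.* The choices $v=z$ and $w=z$ give $f\le G$ and $G\le F$, respectively. The function $F(x,w)+\kappa|w|^2$ is a supremum of functions convex in $(x,w)$. Therefore

$$G(x,z)+2\kappa|z|^2=\inf_w\{F(x,w)+\kappa|w|^2+\kappa|w-2z|^2\}$$

is convex in $(x,z)$. On the other hand, $G-2\kappa|z|^2$ is an infimum of functions affine in $z$, so $\tilde\varphi+|z|^2$ is convex in $z$. Both extrema may be taken over countable dense sets, which gives measurability. $\blacksquare$

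THEOREM 3. *If $\varphi$ is $L$-Lipschitz and is concave in $x$ for each $z$, then $EVPI\le2L\,s(z)\sqrt d$.*

*Proof.* Apply Lemma 2 to $f=-\varphi$. Here $f\le G\le F\le f+L^2/(4\kappa)$. For any rule $x$, Theorem 1(b) applied to $\tilde\varphi$ gives $EG(\bar x,z)\le EG(x,z)+4\kappa d\,s^2(z)$. Hence

$$EVPI\le L^2/(4\kappa)+4\kappa d\,s^2(z).$$

Take the infimum over $\kappa$. $\blacksquare$

Inequality (2) can fail in this generality, as $\varphi=xz$ on $X=[-1,1]$ shows.

## APPLICATION TO PROGRAMS WITH RECOURSE

### Linear Programs and Bounded Dual Prices

Let $\varphi(x,z)=-cx-g(z-Ax)$, where $g(u)=\min\{bv:Mv=u,\ v\ge0\}$ is finite for all $u$. The dual feasible set of this second-stage program lies in some Euclidean ball, say of radius $L$. After addition of a linear function of $z$, which changes neither $EVPI$ nor $EV-RP$, the profit is concave and $L$-Lipschitz.

In this subsection we therefore take $Q=I$ and scale to $L=1$. For a given distribution of $z$, let $W_d$ be the supremum of $EVPI$ over all concave 1-Lipschitz profits with $d$ decision variables. The best conclusion that (2) yields for this class is $W_d\le E|z-Ez|$, which is typically of order $\sqrt m$.

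For standard normal $z$ and $d\le m$, (6) gives $W_d\le\sqrt d$. The profit $-|x-(z_1,\ldots,z_d)|$ has $EVPI=E|(z_1,\ldots,z_d)|\ge\sqrt{d-1}$, because this norm has variance at most 1. So the coefficient 1 in (6) cannot be reduced.

For discrete or heavy-tailed demands, (6) may be loose. We now find the order of $W_d$ for arbitrary independent demands.

Write $z_i=q_i(U_i)$, where $q_i$ is the quantile function and the $U_i$ are independent and uniform on $(0,1)$. Cut $(0,1)$ at the points $\ldots,\frac18,\frac14,\frac12,\frac34,\frac78,\ldots$, numbered $p_k$ with $p_0=\frac12$. Cell $k$ is $(p_k,p_{k+1}]$, and its probability is

$$\rho_k=2^{-|k+1/2|-3/2}.$$

Put $a_{ik}=q_i(p_k)$, and call $a_{i,k+1}-a_{ik}$ the *width* of the pair $(i,k)$. Let $K_i$ be the cell containing $U_i$, and let $\Delta_i$ be the width of $(i,K_i)$. Finally, let $\|v\|_d$ be the Euclidean norm of the $d$ entries of $v$ largest in absolute value (of all entries, if $d\ge m$), and put

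$$N_d=E\|\Delta\|_d.$$

Boundedness of such widths is the known criterion for a Poincaré inequality restricted to convex functions.[10, 12] Here the widths may be unbounded.

We first need an estimate for bounded demands. It is of a familiar type, and the volume argument is that of BLUM AND KALAI.[9]

LEMMA 3. *Let $X$ be a polytope, let $\varphi$ be concave and 1-Lipschitz, and let the $z_i$ be independent, each confined to an interval of length $\ell>0$. Then $\operatorname{var}\varphi(x,z)\le2\ell^2$ for every $x$, and $EVPI\le4\ell\sqrt{d\ln2}$.*

*Proof.* MAUREY's inequality[18] states that, for such $z$ and convex $f$,

$$Ee^{\hat f(z)}\,Ee^{-f(z)}\le1,\qquad\text{where }\hat f(z)=\inf_v\{f(v)+|z-v|^2/(4\ell^2)\}.$$

Take $f=-\beta\varphi(x,\cdot)$ with $\beta>0$, so that $\hat f\ge f-\beta^2\ell^2$. Writing $\bar\varphi(x)=E\varphi(x,z)$, we obtain

$$Ee^{\beta\varphi(x,z)}\le e^{\beta\bar\varphi(x)+\beta^2\ell^2}.\tag{9}$$

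Letting $\beta\to0$ gives the variance bound.

Now shrink $X$ by the factor $1/2$ toward a maximizer of $\varphi(\cdot,z)$. With $\psi(z)=\max_x\varphi(x,z)$ and Lebesgue measure on the affine hull of $X$, concavity gives

$$\int_Xe^{\beta\varphi(x,z)}dx\ge2^{-d}\int_Xe^{\beta[\psi(z)+\varphi(x,z)]/2}dx.$$

Take expectations, using (9) on the left and Jensen's inequality on the right. Since $WS\ge EVPI+\bar\varphi(x)$, we may cancel $\int_Xe^{\beta\bar\varphi}dx$ to get $e^{\beta^2\ell^2}\ge2^{-d}e^{\beta\,EVPI/2}$. Choose $\beta=\sqrt{d\ln2}/\ell$. $\blacksquare$

THEOREM 4. *Let $z_1,\ldots,z_m$ be independent, with finite means. Then, for all $d$ and $m$,*

$$N_d/216\le W_d\le320\,N_d.\tag{10}$$

*Proof.* We start with an observation used for both inequalities. Suppose some of the pairs $(i,k)$ are marked. Let $Y_i=\Delta_i$ if $(i,K_i)$ is marked, and $Y_i=0$ otherwise. Define $Y_i^{(j)}$ in the same way from the cell $j$ steps nearer the median than $K_i$, on the same side of it, with $Y_i^{(j)}=0$ if there is no such cell.

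Cell probabilities halve with each step outward. Hence $Y^{(j)}$ has the law of $Y$ with each entry retained independently with probability $2^{-j}$ and otherwise set to zero. Jensen's inequality, given $Y$, yields

$$2^{-j}E|Y|\le E|Y^{(j)}|\le2^{-j/2}E|Y|.\tag{11}$$

With all pairs marked we have $Y_i^{(1)}\le|z_i-a_{i0}|$, so $N_d$ is finite. If $N_d=0$, then $z$ is constant; we exclude this case.

*Upper bound: removing the wide cells.* Rules with finitely many values suffice for $WS$, and shrinking $X$ cannot raise $RP$. We may therefore assume that $X$ is a polytope. Put $t=2N_d/\sqrt d$, and mark the pairs of width greater than $t$.

By Markov's inequality, $Y$ has $d$ or more nonzero entries with probability at most $1/2$. On that event, split $Y$ just after its $d$th nonzero entry. The event that the split occurs at a given index is independent of the later entries. Thus $E|Y|\le N_d+\frac12E|Y|$, so that $E|Y|\le2N_d$.

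Obtain $\tilde z_i$ from $z_i$ by collapsing each marked interval $[a_{ik},a_{i,k+1}]$ to a point, keeping $a_{i0}$ fixed and all other lengths unchanged. Then $|z_i-\tilde z_i|\le\sum_{j\ge0}Y_i^{(j)}$, and (11) gives

$$E|z-\tilde z|\le\frac{2N_d}{1-2^{-1/2}}\le7N_d.$$

Replacing $z$ by $\tilde z$ changes each of $WS$ and $RP$ by at most this amount, and so changes $EVPI$ by at most $14N_d$.

*Upper bound: learning $\tilde z$ in two steps.* Let $y_i=K_i+\xi_i$, where the $\xi_i$ are independent of each other and of $U$, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Given $y$, the $\tilde z_i$ are independent, and each $K_i$ is one of two adjacent cells. Thus each $\tilde z_i$ lies in an interval of length $2t$. Put $\Phi(x,y)=E[\varphi(x,\tilde z)\mid y]$. Lemma 3 gives

$$E\max_x\varphi(x,\tilde z)\le E\max_x\Phi(x,y)+8t\sqrt{d\ln2},\qquad\operatorname{var}[\varphi(x,\tilde z)\mid y]\le8t^2.\tag{12}$$

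The function $\Phi$ is continuous, and concave in $x$. To apply Theorem 3 to it, we estimate $s(y)$ and the Lipschitz constant.

At $y_i=k+\theta$, with $0<\theta<1$, the density of $y_i$ is

$$\rho_k\cos^2(\pi\theta/2)+\rho_{k+1}\sin^2(\pi\theta/2).$$

This is within a factor 2 of $2^{-|y_i+1/2|-3/2}$. The facts quoted on Poincaré constants give $s(y)\le4/\ln2$.

The conditional probability that $K_i=k+1$ is $\sin^2\alpha_i$, where

$$\tan\alpha_i=(\rho_{k+1}/\rho_k)^{1/2}\tan(\pi\theta/2).$$

Since $1/2\le\rho_{k+1}/\rho_k\le2$, we have $|d\alpha_i/dy_i|\le\pi/\sqrt2$. Let $\chi_i$ be the indicator of $K_i=k+1$, standardized to conditional mean 0 and variance 1. Given $K$, the law of $\tilde z$ does not depend on $y$, so differentiation gives

$$\partial\Phi/\partial\alpha_i=2E[\varphi(x,\tilde z)\chi_i\mid y].$$

The $\chi_i$ are conditionally orthonormal. By Bessel's inequality and (12),

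$$|\nabla_y\Phi|^2\le(\pi^2/2)\cdot4\cdot8t^2=16\pi^2t^2$$

inside each cube of the integer grid. By continuity, $\Phi$ is $4\pi t$-Lipschitz.

Theorem 3 and (12) now bound the value of perfect information about $\tilde z$ by

$$(8\sqrt{\ln2}+32\pi/\ln2)\,t\sqrt d\le304N_d.$$

Adding $14N_d$ proves the upper bound.

*Lower bound: a family of profits.* Let $h:R^m\to R^d$ be 1-Lipschitz with convex components. Let $e$ be the random unit vector in the direction of $(h-Eh)^+$, or zero if that vector vanishes, and put $c=Ee$. On $X=R^d$, the profit

$$\varphi(x,z)=-c'x-|(h(z)-x)^+|$$

is concave and 1-Lipschitz.

We have $|v^+|\ge c'v$ and $|v^+|\ge e'v$ for every $v$. The first inequality shows that $x=h(z)$ is optimal when $z$ is known, so $WS=-c'Eh$. The second gives $E\varphi(x,z)\le-E(e'h)$ for fixed $x$, with equality at $x=Eh$. Therefore $EVPI=E|(h-Eh)^+|$.

Suppose also that each $h_j$ is nonnegative and vanishes with probability at least $1/8$. Then

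$$Eh_j\le8E(Eh_j-h_j)^+=8E(h_j-Eh_j)^+.$$

Since $0\le h\le(h-Eh)^++Eh$, it follows that

$$E|h|\le9E|(h-Eh)^+|\le9W_d.\tag{13}$$

*Lower bound: choosing $h$.* Fix $k_0$, and let $D_i=\Delta_i$ if $0\le K_i\le k_0$ and $D_i=0$ otherwise. Starting afresh, mark the pairs $(i,k)$ with $0\le k\le k_0$ in order of decreasing width. Stop when the sum of their probabilities reaches $d/4$, or when none remain. The sum is then at most $d/4+1/4\le d/2$. We claim that

$$E\|D\|_d\le6E|Y|.\tag{14}$$

This is clear if all these pairs are marked. Otherwise let $t$ be the last marked width, and let $n$ count the indices $i$ for which $(i,K_i)$ is marked. Then $\|D\|_d\le|Y|+t\sqrt d$ and $|Y|\ge t\sqrt n$. Also $En\ge d/4$, and so $En^2\le(En)^2+En\le5(En)^2$. Hölder's inequality gives

$$E\sqrt n\ge(En)^{3/2}/(En^2)^{1/2}\ge\sqrt{d/20},$$

which proves (14).

For each $i$ having a marked pair, let $k$ be its lowest marked cell and put $u_i=a_{ik}$. Then $r_i=\Pr\{z_i>u_i\}\le2\rho_k\le1/2$, and $\sum r_i\le d$. Distribute these indices among $d$ groups, always adding to a group whose total of the $r_i$ is smallest. No total exceeds $3/2$.

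Let $h_j$ be the Euclidean norm of the numbers $(z_i-u_i)^+$ in group $j$. Then $h$ is 1-Lipschitz, with nonnegative convex components. Since $1-r\ge4^{-r}$ on $[0,1/2]$, each $h_j$ vanishes with probability at least $1/8$.

If $K_i=k+1$ and $(i,k)$ is marked, then $z_i-u_i$ is at least the width of $(i,k)$. Thus $|h|\ge|Y^{(1)}|$. By (14), (11), and (13),

$$E\|D\|_d\le6E|Y|\le12E|h|\le108W_d.$$

Let $k_0\to\infty$. The cells below the median are treated in the same way, with the signs reversed. The triangle inequality then gives $N_d\le216W_d$. $\blacksquare$

We have made no effort to improve the constants in (10). The point of the theorem is that, in the worst case, only the $d$ widest cells that the demands fall into matter. If the demands are copies of a variable with bounded widths, such as a bounded, normal, exponential, or geometric variable, then $W_d=O(\sqrt d)$ uniformly in $m$.

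For dependent demands, we can use the recent solution of the Kannan–Lovász–Simonovits problem, in the form presented by BIZEUL, KLARTAG, AND LEHEC.[8] It states that the Poincaré constant of a log-concave distribution is at most an absolute constant $C$ times the largest eigenvalue of its covariance matrix. Only the following corollary depends on that preprint. Write $\Lambda_d=\lambda_1+\cdots+\lambda_d$, with $\lambda_i=0$ for $i>m$.

COROLLARY. *If $z$ is log-concave, then $W_d$ lies between two absolute positive multiples of $\sqrt{\Lambda_d}$.*

*Proof.* Center $z$ and write $z=(u,v)$, where $u$ consists of the first $\min(d,m)$ principal components. As before, take $X$ to be a polytope. Replacing $u$ by zero changes $EVPI$ by at most $2E|u|\le2\sqrt{\Lambda_d}$. The vector $v$ is log-concave, so $d\,s^2(v)\le Cd\lambda_{d+1}\le C\Lambda_d$. Now (6) gives the upper bound.

Conversely, the profit $-|x-u|$ has $EVPI=\min_xE|x-u|\ge\frac12E|u|$. By BORELL's comparison of moments for log-concave vectors,[11] $E|u|$ is at least an absolute multiple of $(E|u|^2)^{1/2}=\sqrt{\Lambda_d}$. $\blacksquare$

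### Programs with Several Stages

We return to a general positive definite $Q$ and to $z$ with finite variances. Suppose that $x=(x_1,\ldots,x_J)$ ranges over a product of compact convex sets $X_j\subset R^{d_j}$. The decision $x_j$ may depend on the history $H_j=(z_1,\ldots,z_{m_j})$, where $0\le m_1\le\cdots\le m_J$. Let $MS$ be the supremum of the expected profit over such policies.

THEOREM 5. *Let $\varphi$ be concave, with curvature at most $Q$. If the conditional law of $z$ given $H_j$ almost surely has spread constant at most $s_j^2$, then*

$$0\le WS-MS\le\sum_{j=1}^Jd_js_j^2.$$

*Proof.* Let $\varphi_j(x_1,\ldots,x_j,z)$ be the maximum of $\varphi$ over the later decisions. It is continuous and concave. It has curvature at most $Q$, since a maximum of convex functions is convex.

Suppose the policy has been defined before stage $j$. Let $\hat x_j(z)$ be a Borel maximizer of $\varphi_j(x_1,\ldots,x_{j-1},\cdot,z)$, and set $x_j=E[\hat x_j\mid H_j]$. Given $H_j$, the earlier decisions are constants, so Theorem 1(b) applies to the conditional law. Along this policy it gives $E\varphi_{j-1}\le E\varphi_j+d_js_j^2$. Finally, $E\varphi_0=WS$ and $E\varphi_J\le MS$. $\blacksquare$

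### Recourse of Bounded Curvature

The profit $-cx-g(z-Ax)$ is concave with curvature at most $Q$ whenever $g(u)$ and $u'Qu-g(u)$ are both convex. This includes the quadratic recourse of reference 4, as well as one-sided quadratic penalties. For a given distribution, let $V_d$ be the supremum of $EVPI$ over all concave profits with $d$ decision variables and curvature at most $Q$.

THEOREM 6. *For every distribution with finite variances,*

$$\max\{\Lambda_d,\ s^2(z)/4\}\le V_d\le R_d.$$

*If $z$ is normal, then*

$$V_d=R_d=\lambda_1+\cdots+\lambda_d.\tag{15}$$

*Proof.* The upper bound is (7). Choose coordinates in which $Q=I$, $Ez=0$, and $\Sigma$ is diagonal with entries $\lambda_i$. The profit $-\sum_{i\le\min(d,m)}(z_i-x_i)^2$ has $EVPI=\Lambda_d$.

Next let $u$ be 1-Lipschitz, and apply Lemma 2 to $f=(x-u(z))^2$, with $X=R$ and $\kappa>1$. The inequality $(a+r)^2-\kappa r^2\le\kappa a^2/(\kappa-1)$ shows that $f\le G\le\kappa f/(\kappa-1)$. Thus $\min_xG(x,z)=0$, while $\min_xEG(x,z)\ge\operatorname{var}u(z)$. The profit $\tilde\varphi$ therefore has $EVPI\ge\operatorname{var}u(z)/(4\kappa)$. Letting $\kappa\to1$ and varying $u$ gives $V_d\ge V_1\ge s^2(z)/4$.

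If $z$ is normal, write $z=\eta+\xi$, where all components of $\eta$ and $\xi$ are independent and centered normal, with variances $\min(\lambda_i,\lambda_d)$ and $(\lambda_i-\lambda_d)^+$, respectively. Then $\eta$ is a forecast and $s^2(\eta)\le\lambda_d$. Hence

$$R_d\le\sum_{i\le d}(\lambda_i-\lambda_d)+d\lambda_d=\Lambda_d.\qquad\blacksquare$$

The bound $EVPI\le\Lambda_d$ for normal $z$ extends to semidefinite $Q$ by continuity. The same $d$ principal directions are extremal in the Gaussian waist theorem of Gromov, as extended by AKOPYAN AND KARASEV,[1] which is a geometric counterpart of (15).

The first part of the theorem shows that, for every distribution, $s^2(z)$ is within a factor 4 of the best constant in a bound proportional to $d$. We do not claim that $R_d$ has the right order for every distribution and every $d$. When $d\ge m$, the theorem shows that (3) is already the exact worst case.

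To compare with partitioning, take $z$ standard normal, $d<m$, and $\varphi=-|z-(x,0)|^2$. Here $EVPI=d$, which (15) gives exactly, while (2) gives $m$. The Jensen bound from a partition into $n$ cells is $d$ plus the mean square error with which the cell determines the last $m-d$ components. By the Gaussian rate-distortion inequality, this is at least

$$d+(m-d)\,n^{-2/(m-d)}.$$

Removing even half of the excess in (2) thus requires at least $2^{(m-d)/2}$ cells.

*Example.* We enlarge the example of reference 4 to $m=1000$ outlets, whose demands are independent and uniform between 70 and 80. One supply level $x\in[0,100]$ is set for all outlets, so that $d=1$ and

$$\varphi(x,z)=-mx-\sum_i g(z_i-x).$$

With $Q=I$ we have $s^2(z)\le100/\pi^2$.

For the original penalty $g(u)=4u^+$, we find $EV=-75m$ and $RP=-78.75m$. The dual prices lie in $[0,4]^m$, so (6) applies with $L=2\sqrt m$. For $g(u)=(u^+)^2$, we find $EV=-74.75m$ and $RP=-(80-\frac23\sqrt{10})m$. For $g(u)=u^2$, we find $EV-RP=100m/12$. Inequality (7) applies in the last two cases. The bounds, rounded upward, are as follows.

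| Penalty $g(u)$ | Bound (2) | Theorem 2 |
|---|---|---|
| $4u^+$ | 3750 | 202 |
| $(u^+)^2$ | 3142 | 10.14 |
| $u^2$ | 8334 | 10.14 |

In the last case the exact value is $m$ times the variance of the average demand, namely $EVPI=100/12\approx8.33$.
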